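# A Short Proof of the Tight Bound of Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding keeps the $k$ entries of a vector that are largest in magnitude and discards the rest. Shen and Li determined the exact factor by which this operation can increase the distance to a $K$-sparse signal. We give a short proof of their theorem for all values of the parameters. It uses one count, the triangle inequality, and the Cauchy–Schwarz inequality in the plane, and it solves no optimization problem. The argument has two by-products.

**Tightness.** Its equality conditions give extremal signals for every dimension and every pair of sparsity levels.

**Low-Rank Matrices.** With the count replaced by a trace, it proves the same tight bound for the truncated singular value decomposition.

## 1 Introduction

Many algorithms for sparse estimation alternate between improving the fit to the data and pruning the iterate. Examples include iterative hard thresholding [BD09], CoSaMP [NT09], and their relatives for general and stochastic objectives [JTK14, LAL+16, SL18]. The pruning is done by the hard thresholding operator $\mathcal H_k$. Since the sparse vectors do not form a convex set, $\mathcal H_k$ may move an iterate $\boldsymbol b$ away from the target $\boldsymbol x$, and a convergence analysis must control this loss.

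Suppose that $\boldsymbol x$ is $K$-sparse with $K\le k$. The classical estimate is

$$
\|\mathcal H_k(\boldsymbol b)-\boldsymbol x\|_2\le 2\,\|\boldsymbol b-\boldsymbol x\|_2. \tag{1.1}
$$

Shen and Li [SL18] replaced the factor $2$ by the best possible one, the quantity $\sqrt\nu$ in Theorem 1 below. In concurrent work, Li et al. [LAL+16, Lemma 3.3] obtained the non-sharp squared factor $1+2\sqrt{K/(k-K)}$ for $k>K$.

The derivations of the sharp factor that we know all pass through an extremal problem. Shen and Li split the coordinates into four blocks and treat the unknown squared ratio of the two distances as a parameter of a quadratic function of $\boldsymbol x$. They check its Hessian, locate its minimizer, and determine when the minimum is non-positive. Yang, Shen and Sanghavi [YSS19, Appendix G.1] re-derive the constant from a discriminant condition. For $k=K$, Traonmilin, Aujol and Guennec [TAG24, Section 3] also optimize a quadratic that contains a trial constant. The work closest to ours is that of Zhao and Luo [ZL20, Lemmas 2.1 and 2.2], again for $k=K$. They prove a linear bound on the discarded part of $\boldsymbol x$ and then maximize a rational function by differentiation.

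Our observation is that the extremal problem can be avoided. Write $A=\|\mathcal H_k(\boldsymbol b)-\boldsymbol x\|_2$ and $B=\|\boldsymbol b-\boldsymbol x\|_2$. The tight bound is equivalent to

$$
A^2-B^2\le\sqrt\rho\,AB, \tag{1.2}
$$

where $\rho$ is the sparsity ratio in Theorem 1. In this form it can be proved directly: the left side factors as a difference of squares, and the right side is what Cauchy–Schwarz produces.

### 1.1 Summary of Contributions

1. We prove the bound of [SL18, Theorem 1] at full strength by way of (1.2). The theorem and the counting idea belong to Shen and Li. Our contribution is the single line (2.3), which replaces the optimization.
2. We read off extremal signals from the proof for all parameters. The example worked out in [SL18] covers $K<d-k$, where $d$ is the dimension.
3. We show that the same proof applies to low-rank matrices.

### 1.2 Notation

Bold lowercase letters denote vectors and bold capitals denote matrices. A vector is $K$-sparse if its support $\operatorname{supp}(\cdot)$ has at most $K$ elements. For $S\subseteq\{1,\dots,d\}$, we write $\overline S$ for the complement and $\boldsymbol v_S$ for the vector that agrees with $\boldsymbol v$ on $S$ and vanishes elsewhere.

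Given $\boldsymbol b\in\mathbb R^d$, let $\Omega$ index its $k$ largest entries in magnitude, with ties resolved in favor of smaller indices. Thus $\mathcal H_k(\boldsymbol b)=\boldsymbol b_\Omega$, and $|\Omega|=k$ even when $\boldsymbol b$ has fewer than $k$ non-zero entries. Throughout, $1\le k\le d$ and $0\le K\le k$.

### 1.3 Roadmap

Section 2 contains the theorem and its complete proof. Section 3 states the matrix version, whose proof is in Appendix A. Section 4 concludes.

## 2 The Key Bound

The estimate (1.1) comes from applying the triangle inequality to all coordinates at once. This is wasteful, because $\mathcal H_k(\boldsymbol b)-\boldsymbol x$ and $\boldsymbol b-\boldsymbol x$ agree on $\Omega$. Subtracting their squared norms cancels the common part exactly, and that is how we will compare them.

**Theorem 1 (Shen and Li [SL18]).** *Put*

$$
m=\min\{K,d-k\},\qquad \rho=\frac{m}{k-K+m},\qquad \nu=1+\frac{\rho+\sqrt{(4+\rho)\rho}}{2},
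$$

*with $\rho=0$ whenever $m=0$. Then every $\boldsymbol b\in\mathbb R^d$ and every $K$-sparse $\boldsymbol x\in\mathbb R^d$ satisfy*

$$
\|\mathcal H_k(\boldsymbol b)-\boldsymbol x\|_2\le\sqrt\nu\,\|\boldsymbol b-\boldsymbol x\|_2 .
$$

*For each choice of $d$, $k$ and $K$, equality holds for some such pair with $\boldsymbol b\ne\boldsymbol x$.*

**Remark 2 (The constant).** Squaring shows that $\sqrt\nu=\frac12\big(\sqrt\rho+\sqrt{4+\rho}\big)$. This is the positive root of $s^2-1=\sqrt\rho\,s$. For $\rho=1$ it is the golden ratio.

*Proof of the bound.* Let

$$
u=\|(\boldsymbol b-\boldsymbol x)_\Omega\|_2,\qquad p=\|\boldsymbol x_{\overline\Omega}\|_2,\qquad q=\|(\boldsymbol b-\boldsymbol x)_{\overline\Omega}\|_2 .
$$

The distances $A=\|\mathcal H_k(\boldsymbol b)-\boldsymbol x\|_2$ and $B=\|\boldsymbol b-\boldsymbol x\|_2$ satisfy $A^2=u^2+p^2$ and $B^2=q^2+u^2$.

Let $\tau=\min_{i\in\Omega}|b_i|$ and $J=\operatorname{supp}(\boldsymbol x)\setminus\Omega$, and put $j=|J|\le m$. The vector $\boldsymbol x$ has at most $K-j$ non-zero entries in $\Omega$. It therefore vanishes on at least $k-K+j$ indices of $\Omega$, each of which contributes at least $\tau^2$ to $u^2$. Hence

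$$
j\tau^2\le\rho\,(k-K+j)\,\tau^2\le\rho\,u^2. \tag{2.1}
$$

Here $j\le\rho(k-K+j)$ is trivial if $m=0$, and otherwise it rearranges to $(k-K)j\le(k-K)m$. Since $|b_i|\le\tau$ on $J$, the triangle inequality gives

$$
p=\|\boldsymbol x_J\|_2\le q+\|\boldsymbol b_J\|_2\le q+\sqrt j\,\tau\le q+\sqrt\rho\,u. \tag{2.2}
$$

By (2.2) and the Cauchy–Schwarz inequality for the vectors $(u,p)$ and $(q,u)$,

$$
A^2-B^2=(p-q)(p+q)\le\sqrt\rho\,(uq+pu)\le\sqrt\rho\,AB. \tag{2.3}
$$

That is, $(2A-\sqrt\rho\,B)^2\le(4+\rho)B^2$, so $A\le\frac12\big(\sqrt\rho+\sqrt{4+\rho}\big)B=\sqrt\nu\,B$. ∎

*Proof of tightness.* If $m=0$, then $\nu=1$, and we take $\boldsymbol b=(1,0,\dots,0)$ and $\boldsymbol x=\boldsymbol 0$. Otherwise let $t>1$ solve $t(t-1)=1/\rho$, and take

$$
\boldsymbol b=(\underbrace{1,\dots,1}_{k+m},0,\dots,0),\qquad
\boldsymbol x=(\underbrace{1,\dots,1}_{K-m},\underbrace{0,\dots,0}_{k-K+m},\underbrace{t,\dots,t}_{m},0,\dots,0).
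$$

Then $\Omega=\{1,\dots,k\}$, $u^2=m/\rho$, $p=t\sqrt m$ and $q=(t-1)\sqrt m$. It follows that $p-q=\sqrt\rho\,u$ and $pq=u^2$. The latter says that $(u,p)$ and $(q,u)$ are parallel. Both inequalities in (2.3) are thus equalities, and $A/B=\sqrt\nu$ by Remark 2. ∎

**Remark 3 (Geometry).** The triangle with apex $(0,u)$ and base from $(-q,0)$ to $(p,0)$ has area $u(p+q)/2$. The two sides at its apex have lengths $A$ and $B$. The last step of (2.3) says that the area is at most $AB/2$, with equality when the angle at the apex is right.

Shen and Li also note an improvement when $\boldsymbol b$ is $r$-sparse with $k\le r\le d$: one may take $m=\min\{K,r-k\}$. The proof above gives this too. Let $j$ count only the indices $i\in J$ with $b_i\ne0$. At most $r-k$ non-zero entries of $\boldsymbol b$ lie outside $\Omega$, so $j\le\min\{K,r-k\}$, and (2.1)–(2.3) hold as written with the new value of $\rho$.

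We now relate the individual steps to earlier work. The count (2.1) is the comparison of averages in [SL18], phrased with a threshold $\tau$ as in Liu and Barber [LB18, proof of Lemma 1]. For $k=K$, inequality (2.2) is essentially [ZL20, Lemma 2.1], which is derived there from the roots of a quadratic. The extremal examples of [SL18] and [ZL20] also use entries of equal magnitude.

We have not seen (2.3) in the literature. It removes the auxiliary function, the stationary point and the accompanying case distinctions from the proofs in [SL18] and [ZL20], and it does not require knowing $\nu$ in advance. Its nearest relative is the three-point inequality of de Vazelhes, Yuan and Gu [VYG25, Lemma 3.2], which builds on [LB18] and reads

$$
A^2-B^2\le\sqrt{K/k}\;A^2-\|\mathcal H_k(\boldsymbol b)-\boldsymbol b\|_2^2 .
$$

Dropping the last term gives the squared factor $1/(1-\sqrt{K/k})$ for $K<k$, which is not sharp. The mixed product $AB$ in (2.3) is what yields the exact constant.

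## 3 Implications to Low-Rank Matrices

In low-rank recovery, hard thresholding acts on singular values. Let $\boldsymbol M\in\mathbb R^{n\times d}$, where we may assume $n\ge d$ after transposing. Fix a singular value decomposition and its truncation,

$$
\boldsymbol M=\sum_{i=1}^d\sigma_i\,\boldsymbol y_i\boldsymbol z_i^\top,\qquad
\mathcal H_k(\boldsymbol M)=\sum_{i=1}^k\sigma_i\,\boldsymbol y_i\boldsymbol z_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_d\ge0 .
$$

**Theorem 4.** *Let $\nu$ be as in Theorem 1. Every $\boldsymbol X\in\mathbb R^{n\times d}$ of rank at most $K$ satisfies, in the Frobenius norm,*

$$
\|\mathcal H_k(\boldsymbol M)-\boldsymbol X\|_F\le\sqrt\nu\,\|\boldsymbol M-\boldsymbol X\|_F .
$$

*No smaller constant is valid for all $\boldsymbol M$ and $\boldsymbol X$.*

It is known that bounds of this kind transfer from vectors to matrices. Li et al. [LAL+16] transfer theirs using von Neumann's trace inequality. The point here is that no transfer is needed, because (2.1)–(2.3) remain valid when $j$ is not an integer. See Appendix A.

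## 4 Conclusion and Open Problems

The tight bound of hard thresholding is the solved form of $A^2-B^2\le\sqrt\rho\,AB$, and this inequality follows from a count, the triangle inequality and Cauchy–Schwarz. The same lines give the extremal signals, the refinement for sparse inputs and the matrix version.

Two questions are left untouched. First, (2.3) is specific to the Euclidean norm, and one may ask for an equally direct route to the sharp constants in other norms. Second, tightness of one thresholding step does not imply tightness of a recovery condition derived from it. In particular, our argument does not address the conjecture in [ZL20] that their restricted isometry condition for iterative hard thresholding is optimal.

## Appendix A. Proof of Theorem 4

Let $\boldsymbol P=\sum_{i\le k}\boldsymbol y_i\boldsymbol y_i^\top$, so that $\mathcal H_k(\boldsymbol M)=\boldsymbol P\boldsymbol M$. Put

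$$
u=\|\boldsymbol P(\boldsymbol M-\boldsymbol X)\|_F,\qquad p=\|(\boldsymbol I-\boldsymbol P)\boldsymbol X\|_F,\qquad q=\|(\boldsymbol I-\boldsymbol P)(\boldsymbol M-\boldsymbol X)\|_F .
$$

As before, $A=\|\mathcal H_k(\boldsymbol M)-\boldsymbol X\|_F$ and $B=\|\boldsymbol M-\boldsymbol X\|_F$ satisfy $A^2=u^2+p^2$ and $B^2=q^2+u^2$.

Let $\boldsymbol Q$ be the orthogonal projector onto a $K$-dimensional subspace of $\mathbb R^d$ that contains the rows of $\boldsymbol X$, so that $\boldsymbol X\boldsymbol Q=\boldsymbol X$. The numbers $\theta_i=\|\boldsymbol Q\boldsymbol z_i\|_2^2$ lie in $[0,1]$ and sum to $\operatorname{tr}\boldsymbol Q=K$. Hence $j=\sum_{i>k}\theta_i$ lies in $[0,m]$. With $\tau=\sigma_k$,

$$
u^2\ge\|\boldsymbol P(\boldsymbol M-\boldsymbol X)(\boldsymbol I-\boldsymbol Q)\|_F^2=\sum_{i\le k}\sigma_i^2(1-\theta_i)\ge(k-K+j)\,\tau^2,
$$

so (2.1) holds. Moreover,

$$
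p=\|(\boldsymbol I-\boldsymbol P)\boldsymbol X\boldsymbol Q\|_F\le q+\|(\boldsymbol I-\boldsymbol P)\boldsymbol M\boldsymbol Q\|_F=q+\Big(\sum_{i>k}\sigma_i^2\theta_i\Big)^{1/2}\le q+\sqrt j\,\tau\le q+\sqrt\rho\,u .
$$

Now (2.3) applies unchanged and gives $A\le\sqrt\nu\,B$. For equality, place the extremal vectors of Section 2 on the diagonals of two otherwise zero $n\times d$ matrices, and use the standard basis vectors as singular vectors. ∎
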